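# SumSqueeze: A Bit-Optimal Gradient Exchange for Adam and Distributed Nonconvex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

APMSqueeze trains with one bit per coordinate by freezing Adam's second moment, and its analysis assumes that the compression error stays bounded. It leaves open how many bits training needs. We determine this number for $n$ workers that share a high-dimensional model. Suppose the average loss is $L$-smooth with initial gap $\Delta$, the gradient noise is $\sigma$, and the heterogeneity is $\zeta$. With $b\ge1$ bits per coordinate, worker and round, finding an $\varepsilon$-stationary point takes

$$\Theta\left(\frac{L\Delta}{\varepsilon^2}\left[1+\frac{\sigma^2}{n\varepsilon^2}+\frac1b\log\Big(2+\min\Big\{n,\frac{\zeta^2}{n\varepsilon^2}\Big\}\Big)\right]\right)$$

rounds. For unbounded heterogeneity the formula holds for all $b>0$. The lower bound covers every randomized interactive encoding, with unlimited memory and computation. The upper bound uses SumSqueeze, an exchange that also supplies Adam with gradients accurate relative to its own moving second moment. It spends at most $\frac12\log_2n+O(1)$ amortized bits per coordinate, with no warm-up and no assumption on the gradients. A new multiscale converse shows that the coefficient $\frac12$ is optimal.

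## 1 Introduction

Large models are trained on many devices, and exchanging gradients often takes longer than computing them. Tang et al. (2020) asked how to compress this exchange for optimizers such as Adam. Their algorithm, APMSqueeze, runs Adam at full precision for a while, freezes the second moment, and then sends one bit per coordinate with error compensation. It is the precursor of 1-bit Adam (Tang et al., 2021).

However, its convergence theorem contains no bit count. Compression enters through an assumed bound on the error. Later lower bounds for nonconvex training prescribe the compressor, so they do not exclude a better code. In this paper we ask: *how many bits does distributed training need when every code is allowed, and can Adam run at that cost without being frozen?*

**(Contributions)**

- We find the optimal number of rounds for smooth nonconvex training as a function of the bit budget, up to absolute constants (Theorem 1). Without a heterogeneity bound, the total cost is $\Theta(nd\log(2n)\,L\Delta/\varepsilon^2)$ bits. To our knowledge, this is the first tight bound for this problem that allows arbitrary encodings.
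- We give an exchange that uses Adam's second moment as its quantization scale. Its cost is bounded for every gradient sequence (Theorem 2).
- We prove that accurate averaging can require $\frac12\log_2n$ bits per coordinate and worker, even with interaction and arbitrarily long block codes (Theorem 3).

**Problem Setting.** We minimize $f(x)=\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$, where worker $i$ samples gradients of $f_i$.

In a *protocol*, workers write bits on a common board. The board and a shared random seed determine who writes next and when writing stops. Each bit may depend on the seed, the board, and everything its author has seen. Reading is free. Parameter-server and gather-scatter messages can be copied to the board, so our lower bounds apply to those systems.

A *$(T,b)$-algorithm* has $T$ rounds. In round $t$, each worker draws a stochastic gradient at a common point $x_t$, and the workers then run a protocol. Each $x_t$, including the output $x_{T+1}$, is a function of the seed and the board so far. At most $nbdT$ bits are written in total, divided among rounds and workers in any way. The algorithm *succeeds* on an instance if $\|\nabla f(x_{T+1})\|\le\varepsilon$ with probability at least $2/3$.

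**Notations and definitions.**

- $\|\cdot\|$ is the Euclidean norm or the operator norm, and $[a]_+=\max\{a,0\}$.
- A bar denotes an average over workers, as in $\bar g=\frac1n\sum_ig^{(i)}$.
- $c$ and $C$ are positive absolute constants that may change between lines.

## 2 Related Work

**Communication Lower Bounds:** Huang et al. (2022) are closest to Theorem 1. Their nonconvex lower bounds concern zero-respecting algorithms that must use an adversarially chosen compressor. Tyurin (2025) treats random sparsification. Bounds in bits are known for convex problems (Tsitsiklis and Luo, 1987; Mayekar and Tyagi, 2020; Korhonen and Alistarh, 2021; Basu et al., 2025; Menart and Nikolov, 2025). Our hard function modifies the randomly rotated chain of Carmon et al. (2020). The rarely informative oracle that gives the noise term is due to Arjevani et al. (2023).

**Compressing a Sum:** Recovering a sum without recovering its terms goes back to Körner and Marton (1979). Krithivasan and Pradhan (2009) gave a lattice version for Gaussian sources, and Wagner (2011) gave a nearly matching converse for two encoders. Lu and De Sa (2020) use modular quantization in training. Our upper bound combines this idea with almost-linear hashing (Viola, 2015) and backward-adaptive quantization (Jayant, 1973).

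Our converse conditions on auxiliary variables that make the inputs independent, as do Bar-Yossef et al. (2004) and Wagner and Anantharam (2008). We use $n$ such decompositions and show that their costs add. Adding information over scales also appears in the streaming bounds of Braverman et al. (2020).

**Adam:** Compressed variants of Adam (Kingma and Ba, 2015) freeze its second moment (Tang et al., 2020, 2021), refresh it rarely (Lu et al., 2023), or use error feedback under bounded-gradient assumptions (Chen et al., 2020; Li et al., 2022). These works do not determine the necessary number of bits.

## 3 SumSqueeze Algorithm

### 3.1 Compressing the Sum

Suppose a coordinate of $\bar g$ has size about $\sqrt v$, and we want error $\alpha\sqrt v$. Independent rounding errors average out, so each worker can round to a grid of width $\alpha\sqrt{nv}$. The resulting integers may be huge, but their sum has size about $\sqrt n/\alpha$. A linear hash lets each worker pay only for the description length of that sum.

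For $\mu>0$, we measure description length with the distribution

$$p_\mu(z)=\prod_{j=1}^d\frac{1}{c_\mu(1+z_j^2/\mu^2)},\qquad z\in\mathbb Z^d.$$

Comparison with an integral shows that the normalizer satisfies $c_\mu\le1+\pi\mu$.

### 3.2 Adam's Second Moment as the Scale

When it receives a gradient $\hat g_t$, Adam updates

$$v_{t,j}=\beta v_{t-1,j}+(1-\beta)\hat g_{t,j}^2.\tag{1}$$

We take $\beta\in[\frac12,1)$ and $v_{0,j}>0$. All workers know $v_{t-1}$, so it can set the grid in round $t$. An unexpectedly large gradient costs extra bits, but it also raises $v_t$, and these extra costs telescope.

### 3.3 SumSqueeze

One exchange takes local vectors $g^{(i)}$, a public positive vector $v$, an accuracy $\alpha\in(0,1]$, and a failure probability $\delta$. Put $\lambda=\sqrt n/\alpha$.

1. **Local Rounding:** Worker $i$ rounds each $g^{(i)}_j/(\alpha\sqrt{nv_j})$ to an adjacent integer $z^{(i)}_j$, independently and without bias. Let $z=\sum_iz^{(i)}$.
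2. **Mode Selection:** The workers write $e_i=\lceil\log_2(1+\|z^{(i)}\|/\sqrt d)\rceil$ in unary, in turn. They stop as soon as the running total exceeds $n\log_2\lambda$.
3. **Direct Mode:** If the threshold was not exceeded, worker $i$ writes $z^{(i)}$ in the Shannon code for $p_{2^{e_i}}$.
4. **Hash Mode:** Otherwise, draw a fresh public $r$ uniformly from $[0,1]^d$. Each worker writes successive binary digits of $\langle r,z^{(i)}\rangle\bmod1$. After $B$ digits each, $\langle r,z\rangle\bmod1$ lies in a known arc of length $n2^{-B}$. Accept $z'$ as the value of $z$ if $\langle r,z'\rangle\bmod 1$ lies in this arc and
$$B=B(z'):=\Big\lceil\log_2\frac{2n}{\delta\,p_\lambda(z')}\Big\rceil.$$
5. **Model Update:** Pass $\hat g_j=\alpha\sqrt{v_j/n}\;z_j$ to the optimizer.

The *ideal run* is the run in which Step 4 always continues to $B(z)$ and returns the true $z$.

## 4 Theoretical Analysis

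We begin with the assumptions and the complexity of training, and then turn to Adam. All proofs are in the Supplementary.

**Assumption 1.**

1. **Smooth average:** Each $f_i$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
2. **Bounded variance:** Worker $i$'s stochastic gradient is unbiased for $\nabla f_i$, with mean squared error at most $\sigma^2$. Samples are independent across workers and rounds.
3. **Heterogeneity:** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$, where $\zeta\in[0,\infty]$.

As in Tang et al. (2020), only the average loss has to be $L$-smooth.

**Theorem 1.** *Let $\sigma>0$ and $L\Delta\ge C\varepsilon^2$. Put*

$$H=\frac{\zeta^2}{n\varepsilon^2},\qquad\Lambda=\log_2(2+\min\{n,H\}),\qquad T^*=\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{n\varepsilon^2}+\frac\Lambda b\Big),$$

*where $b>0$ satisfies $b\ge(1+H)^{-1/2}$.*

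*(i) If $d\ge\log_2(nL\Delta/\varepsilon^2)$, some $(T,b)$-algorithm with $T\le CT^*$ succeeds on every instance satisfying Assumption 1.*

*(ii) If $d$ is large enough in terms of the other parameters, no $(T,b)$-algorithm with $T\le cT^*$ succeeds on every such instance.*

This result has three consequences.

- **(When One Bit Is Free)** One bit per coordinate keeps the uncompressed complexity exactly when $\Lambda=O(1+\sigma^2/(n\varepsilon^2))$. This holds when one parameter bounds both noise and heterogeneity, as in the analysis of APMSqueeze. With small noise and $\zeta\ge n\varepsilon$, every one-bit algorithm loses a factor of order $\log n$.
- **(Total Communication)** For $\zeta=\infty$, every $b>0$ is allowed, and the optimal total is $\Theta(nd\log(2n)L\Delta/\varepsilon^2)$ bits. No sparsifier, sketch or error-compensation rule improves on it in the worst case.
- **(Heterogeneity)** For $b\ge1$, heterogeneity costs nothing up to $\zeta=\sqrt n\,\varepsilon$. Its cost then grows logarithmically and saturates at $\zeta=n\varepsilon$.

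The next theorem does not use Assumption 1. It measures how strongly the local gradients cancel by

$$\kappa_t=\max\Big\{1,\ \frac1{nd}\sum_{i,j}\frac{(g^{(i)}_{t,j})^2}{n\,v_{t-1,j}}\Big\}.\tag{2}$$

**Theorem 2.** *Run SumSqueeze for $T$ rounds on arbitrary, adaptively chosen local gradients. In round $t$, use the scale $v_{t-1}$ from (1) and failure probability $\delta/T$. With probability at least $1-\delta$, the run equals the ideal run. In the ideal run, conditionally on the past and the current local gradients,*

$$\mathbb E\hat g_t=\bar g_t,\qquad\mathbb E(\hat g_{t,j}-\bar g_{t,j})^2\le\alpha^2v_{t-1,j}/4.$$

*Its number of bits per coordinate, worker and round is at most*

$$\frac1T\sum_{t=1}^T\frac12\log_2\min\{n,\kappa_t\}+\log_2\frac1\alpha+8+\frac{\sum_j[\log_2(v_{T,j}/v_{0,j})]_+}{(1-\beta)dT}+\frac1d\log_2\frac{16n\lambda T}\delta.$$

For independent, identically distributed workers, $\mathbb E(g_j^{(i)})^2\le n\,\mathbb E\bar g_j^2$. So when $v$ tracks the second moment, $\kappa_t$ is of constant order and a constant number of bits suffices. Coordinatewise adaptive guarantees also survive the exchange.

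**Corollary 1.** *Feed the ideal outputs to diagonal AdaGrad on $[-1,1]^d$. For every fixed $x\in[-1,1]^d$,*

$$\mathbb E\sum_{t=1}^T\langle\bar g_t,x_t-x\rangle\le2\sqrt{2(1+\alpha^2/3)}\ \sum_{j=1}^d\Big(\frac{v_{0,j}}{1-\beta}+\sum_{t=1}^T\mathbb E\bar g_{t,j}^2\Big)^{1/2}.$$

The following converse is the main tool behind Theorem 1(ii).

**Theorem 3.** *Let $1\le\kappa\le n$ and $0<\alpha\le1$. Let $g,V_1,\dots,V_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and give worker $i$ the vector*

$$X_i=g+\sqrt{n\kappa}\,(V_i-\bar V).$$

*Suppose that $\hat g$, computed from the seed and the board of a protocol, satisfies $\mathbb E\|\hat g-g\|^2\le\alpha^2d$. Then the expected number of bits per coordinate and worker is at least*

$$\log_2\frac1\alpha+\Big[\frac{1-\alpha^2}2\log_2\kappa-1\Big]_+.$$

Here $\bar X=g$, and each coordinate of $X_i$ has variance at most $n\kappa$, in agreement with (2). In high dimension, SumSqueeze is therefore within $O(1)+\frac{\alpha^2}2\log_2\kappa$ bits of optimal. Memory across rounds does not help, because $T$ independent rounds form one instance of dimension $dT$.

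**Conclusions.** The bit cost of training a shared model depends on how much the local gradients cancel. It ranges from a constant to order $\log n$ per coordinate and step. Adam can be given accurate gradients at this cost while its second moment keeps moving.

The results have limits. Theorem 1 does not cover workers that query private points, and its hard local losses have large smoothness constants when $n\ge2$. Hash mode decodes by exhaustive search. Theorem 2 controls Adam's input and is not a convergence theorem for Adam. We report no experiments.

## 5 Broader Impact

These bounds give system designers a benchmark that does not depend on a choice of compressor. Savings beyond it must come from additional structure in the problem or from a different training model.

# Supplementary

## A Proof to Theorem 2 and Corollary 1

**Lemma 1.** *One exchange differs from the ideal exchange with probability at most $\delta$. The ideal output is unbiased, and its $j$-th coordinate has variance at most $\alpha^2v_j/4$. With $\kappa$ defined as in (2), its cost per coordinate and worker is at most*

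$$\frac12\log_2\min\{n,\kappa\}+\log_2\frac1\alpha+6+\frac1d\sum_j\log_2\Big(1+\frac{\hat g_j^2}{v_j}\Big)+\frac1d\log_2\frac{16n\lambda}\delta.\tag{3}$$

*Proof.* The roundings are independent and unbiased, each with variance at most $1/4$. This gives the mean and variance of $\hat g$.

If $z'\ne z$, then $\langle r,z'-z\rangle$ is uniform modulo one. Accepting $z'$ requires this number to lie within $n2^{-B(z')}$ of zero, which has probability at most $\delta p_\lambda(z')$. Summing over $z'$ bounds the failure probability.

Mode selection costs at most $2+\log_2\lambda$ bits per worker on average. In direct mode, $\|z^{(i)}\|^2\le d\,4^{e_i}$, so Jensen's inequality bounds worker $i$'s message by $d(e_i+3.1)+1$ bits. In hash mode, $z_j^2/\lambda^2=\hat g_j^2/v_j$, so

$$B(z)\le d(\log_2\lambda+2.1)+\sum_j\log_2(1+\hat g_j^2/v_j)+\log_2(4n/\delta).$$

In either mode, the leading term per coordinate is $\min\{\bar e,\log_2\lambda\}$. Rounding changes each coordinate by at most one, so concavity gives

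$$\bar e\le1+\log_2(2+\sqrt\kappa/\alpha)\le\log_2(\sqrt\kappa/\alpha)+2.6.$$

Adding the costs proves (3). ∎

**Proof to Theorem 2.** Since $\beta/(1-\beta)\ge1$, Bernoulli's inequality and (1) give

$$1+\frac{\hat g_{t,j}^2}{v_{t-1,j}}\le\Big(\frac{v_{t,j}}{\beta v_{t-1,j}}\Big)^{\beta/(1-\beta)}.$$

Take logarithms, sum over $t$, and use $\beta\ln(1/\beta)\le1-\beta$:

$$\sum_{t=1}^T\log_2\Big(1+\frac{\hat g_{t,j}^2}{v_{t-1,j}}\Big)\le T\log_2e+\frac{[\log_2(v_{T,j}/v_{0,j})]_+}{1-\beta}.$$

Now average (3) over the rounds. The other claims follow from Lemma 1 and a union bound. ∎

**Proof to Corollary 1.** For every input sequence, AdaGrad on this box satisfies (Duchi et al., 2011)

$$\sum_t\langle\hat g_t,x_t-x\rangle\le2\sqrt2\sum_j\Big(\sum_t\hat g_{t,j}^2\Big)^{1/2}.$$

Fix $j$, and put $E=\sum_t\mathbb E(\hat g_{t,j}-\bar g_{t,j})^2$ and $M=v_{0,j}/(1-\beta)+\sum_t\mathbb E\bar g_{t,j}^2$. We may assume $M<\infty$. By (1) and unbiasedness, $\sum_t\mathbb Ev_{t-1,j}\le M+E$. Hence $E\le\alpha^2(M+E)/4$, and so $E\le\alpha^2M/3$. It follows that $\sum_t\mathbb E\hat g_{t,j}^2\le(1+\alpha^2/3)M$. Unbiasedness and Jensen's inequality finish the proof. ∎

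## B Proof to Theorem 3

Let $\Pi$ be the final board. All conditional laws and information quantities below are also conditioned on the seed, and information is measured in nats. Given the seed, the inputs that produce a board $\pi$ form a product set $A_1^\pi\times\dots\times A_n^\pi$.

In each coordinate, $(X_1,\dots,X_n)$ has covariance $\Sigma$, where

$$\Sigma^{-1}=\frac1{n\kappa}\Big(I+\frac{\kappa-1}n\mathbf 1\mathbf 1^\top\Big).$$

Every $m\times m$ principal submatrix of $\Sigma^{-1}$ has largest eigenvalue $1/t_m$, with

$$t_m=\frac{n^2\kappa}{n+(\kappa-1)m},\qquad t_1\ge\dots\ge t_n=n.$$

Put $t_{n+1}=0$.

**Step 1: accuracy is required at every scale.** Fix a set $M$ of $m$ workers, and let $D=t_m\operatorname{diag}(\mathbf 1_M)$. Then $D^{1/2}\Sigma^{-1}D^{1/2}\preceq I$, so $D\preceq\Sigma$. We can therefore write $X=Y+Z$ with independent Gaussians $Y$ and $Z$, where $Z$ has covariance $D$ in each coordinate.

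Given $(Y,\Pi)$, the vectors $X_i$ for $i\in M$ are independent. Each has law $N(Y_i,t_mI)$ conditioned on $A_i^\Pi$. Let $e_{i,m}$ be the expected squared distance from $X_i$ to the mean of this law.

This number depends only on the protocol and the joint law of $(X,Z_i)$. That law is the same for all sets $M\ni i$ of size $m$. Indeed, $Z_i$ has variance $t_m$, covariance $t_m$ with $X_i$, and zero covariance with the other inputs.

Conditional variances add, and $n\hat g$ is an estimator of $\sum_iX_i$. Hence $\sum_{i\in M}e_{i,m}\le n^2\alpha^2d$. Averaging over $M$ gives

$$\frac1n\sum_{i=1}^ne_{i,m}\le\frac{n^2\alpha^2d}m.\tag{4}$$

**Step 2: the costs of the scales add.** Fix $i$. Given the other inputs $X_{-i}$, the vector $X_i$ has covariance $t_1I$. Write

$$X_i=\mathbb E[X_i\mid X_{-i}]+\xi_1+\dots+\xi_n,$$

where the $\xi_m\sim N(0,(t_m-t_{m+1})I)$ are independent of each other and of $X_{-i}$. Let $\mathcal F_m$ be generated by the seed, $X_{-i}$, and $\xi_1,\dots,\xi_{m-1}$.

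Given $\mathcal F_1$, the bits written by worker $i$ form a prefix-free description of $\Pi$. If their expected number is $B_i$, the chain rule gives

$$B_i\ln2\ge\sum_{m=1}^nI(\xi_m;\Pi\mid\mathcal F_m).\tag{5}$$

Put $R_m=\xi_m+\dots+\xi_n$. The pair $(X,R_m)$ has the law of $(X,Z_i)$ from Step 1. Given $(\mathcal F_m,\Pi)$, the law of $X_i$ is $N(X_i-R_m,t_mI)$ conditioned on $A_i^\Pi$. So the least mean squared error in estimating $R_m$ from $(\mathcal F_m,\Pi)$ is exactly $e_{i,m}$. Equivalently,

$$\mathbb E\big\|\mathbb E[R_m\mid\mathcal F_m,\Pi]\big\|^2=dt_m-e_{i,m}.$$

The board is determined by $\mathcal F_m$ and $R_m$. Therefore

$$\mathbb E[\xi_m\mid\mathcal F_m,\Pi]=\Big(1-\frac{t_{m+1}}{t_m}\Big)\mathbb E[R_m\mid\mathcal F_m,\Pi].$$

A law with mean $y$ has relative entropy at least $\|y\|^2/(2s)$ with respect to $N(0,sI)$. Thus

$$I(\xi_m;\Pi\mid\mathcal F_m)\ge\frac12\Big(1-\frac{t_{m+1}}{t_m}\Big)\Big(d-\frac{e_{i,m}}{t_m}\Big).\tag{6}$$

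For $m=n$ we use instead the Gaussian rate-distortion bound $I(\xi_n;\Pi\mid\mathcal F_n)\ge\frac d2\ln(dt_n/e_{i,n})$.

**Step 3: summation.** Average (5) over $i$ and divide by $d$. By (4) and Jensen's inequality, the term $m=n$ contributes at least $\ln(1/\alpha)$. All terms of (5) are nonnegative, so this proves the theorem for $\kappa\le4$.

For $\kappa>4$, put $a=n/(\kappa-1)>1$, so that $t_m=n(a+n)/(a+m)$. By (4) and (6), the terms $\lceil a\rceil\le m<n$ contribute at least

$$\frac12\sum_{m=\lceil a\rceil}^{n-1}\frac{1-\alpha^2(1+a/m)}{a+m+1}.$$

Over this range of $m$,

$$\sum_m\frac1{a+m+1}\ge\ln\frac{a+n+1}{2a+2}\ge\ln\frac\kappa4,\qquad\sum_m\frac a{m(a+m+1)}\le\frac a{\lceil a\rceil}\le1.$$

The contribution is therefore at least $\frac{1-\alpha^2}2\ln\kappa-\ln2$. Dividing by $\ln2$ completes the proof. ∎

## C Proof to Theorem 1

### C.1 Upper Bound

Run $K=\lceil40L\Delta/\varepsilon^2\rceil$ steps of SGD from $0$ with step size $1/L$. In each step, every worker averages the gradients of $\ell\ge40\sigma^2/(n\varepsilon^2)$ rounds. The workers then call SumSqueeze with $\alpha=1$, $v_j=\varepsilon^2/(10d)$ and $\delta=1/(10K)$.

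In the ideal run, $\hat g$ is unbiased for $\nabla f$, with mean squared error at most $\varepsilon^2/20$. The descent lemma gives, for the iterates $y_k$,

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(y_k)\|^2\le\frac{2L\Delta}K+\frac{\varepsilon^2}{20}\le\frac{\varepsilon^2}{10}.$$

So a uniformly chosen iterate is $\varepsilon$-stationary with probability at least $0.9$.

Averaged over the steps, $\mathbb E\|\hat g\|^2\le3\varepsilon^2/20$ and

$$\mathbb E\kappa\le1+\frac{\varepsilon^2/10+\zeta^2+\sigma^2/\ell}{n\varepsilon^2/10}\le3+10H.$$

By (3), concavity and the condition on $d$, the expected total cost is at most $C\Lambda ndK$. Choose $\ell=\lceil40\sigma^2/(n\varepsilon^2)+10C\Lambda/b\rceil$, and abort if the budget $nbdK\ell$ would be exceeded. Aborting and hash failure each have probability at most $0.1$. The algorithm thus succeeds, with $T=K\ell\le CT^*$. ∎

### C.2 The Hard Function

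In the usual chain of $N$ hidden directions, a query of norm $\sqrt N$ can advance with only a weak correlation with the current direction. Such a query takes few bits to describe. We add a gate that reveals the next direction only when the correlation is a constant.

Fix a smooth nondecreasing function $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$. Put $\theta=(8N)^{-1/2}$ and

$$\Phi(s)=\pi+2\arctan s,\quad\Phi_1(s)=\Phi(s)\phi(4s-2),\quad\Phi_0=\Phi-\Phi_1,\quad\psi(s)=s^2\phi(s^2/\theta^2-1).$$

For $r\ge0$, $s\in\mathbb R^N$, and a radius $R\ge\sqrt N$ chosen below, define

$$P=\sum_{k=1}^N\phi\Big(1-\sum_{j<k}\phi(4-4s_j)\Big)\Phi_0(s_k),\qquad q=r-\sum_{j=1}^N\psi(s_j),\qquad\chi=\phi(2-r/R^2),$$

$$G=\chi\,\phi(2-q)\,P,\qquad F=\frac r4-\chi\sum_{k=1}^N\Phi_1(s_k)-G.$$

Given $U=[u_1,\dots,u_N]\in\mathbb R^{d\times N}$, we regard these as functions of $x$ by setting $r=\|x\|^2$ and $s=U^\top x$. Let $f(x)=F(\|x\|^2,U^\top x)$. Call $x$ *$k$-good* if

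$$\|x\|^2<2R^2,\qquad|s_k|>\tfrac34,\qquad\|x\|^2-\sum_{j\le k}s_j^2<2.\tag{7}$$

**Lemma 2.** *There are an absolute constant $C_1\ge1$ and a radius $R=\Theta(\sqrt N)$ with the following properties, whenever $\|U^\top U-I\|$ is below a threshold that depends only on $N$.*

*(a) $f$ is $C_1$-smooth, $f(0)-\inf f\le C_1N$, and $\|\nabla G\|\le C_1$.*

*(b) If $s_N\le\frac12$ or $\|x\|^2\ge2R^2$, then $\|\nabla f(x)\|\ge\frac15$.*

*(c) Suppose that $\|x\|^2\ge2R^2$, or that $x$ is not $k$-good and $|s_j|<\theta$ for all $j>k$. Then replacing $u_{k+1},\dots,u_N$ by zero changes neither $\nabla f(x)$ nor $\nabla G(x)$.*

*(d) $|\partial F/\partial s_k|\le C_1$ whenever $r\ge2R^2$, or $|s_k|\le\frac34$, or $q\ge2$.*

*Proof.* First let $U$ have orthonormal columns, and let $x_\perp$ be the component of $x$ orthogonal to them. We use the fact that a nonnegative $C$-smooth function $h$ satisfies $\|\nabla h\|^2\le2Ch$.

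(a) The $k$-th term of $P$ and its derivatives vanish unless $s_k<\frac34$ and $s_j>\frac34$ for all $j<k$. These sets are disjoint for different $k$. The inner sum $\sum_{j<k}\phi(4-4s_j)$ is nonnegative and $C$-smooth, and it is at most one where the term is nonzero. So $P$, $\nabla P$ and $\nabla^2P$ are bounded by absolute constants.

The function $q=\|x_\perp\|^2+\sum_j(s_j^2-\psi(s_j))$ is also nonnegative and $C$-smooth. Hence $\phi(2-q)$ obeys the same bounds.

The sum $\sum_k\Phi_1(s_k)$ has value $O(N)$, gradient $O(\sqrt N)$ and Hessian $O(1)$. The cutoff $\chi$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. This proves (a). It also gives $\|\nabla f(x)-x/2\|\le C_0\sqrt N$, with $C_0$ independent of $R\ge\sqrt N$. Set $R=(2C_0+2)\sqrt N$.

(b) We show that $\|\nabla f\|\ge\frac14$ when $s_N<1$ or $\|x\|\ge R$. The second case follows from the choice of $R$. So let $\|x\|<R$, where $\chi=1$.

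The component of $\nabla f$ orthogonal to $U$ is $(\frac12+2\phi'(2-q)P)\,x_\perp$. Since $P\ge0$, we are done if $\|x_\perp\|\ge\frac12$. Otherwise $q<\frac14+2N\theta^2=\frac12$, so $\phi(2-q)=1$ near $x$.

Let $k$ be the first index with $s_k<1$. The factor multiplying $\Phi_0(s_k)$ in $P$ equals one, and all later terms of $P$ are nondecreasing in $s_k$. Therefore

$$\langle\nabla f,u_k\rangle\le\frac{s_k}2-\frac2{1+s_k^2}\le-\frac12.$$

For general $U$, compare with $U(U^\top U)^{-1/2}$. The functions $F$ and $G$ are smooth in $(r,s)$ and do not depend on $d$. Also $f=\|x\|^2/4$ and $G=0$ for $\|x\|^2\ge2R^2$. So the changes in gradients and Hessians tend to zero uniformly in $x$ and $d$ as $U^\top U\to I$. This gives (a) and (b) as stated.

(c) The claim is immediate when $\|x\|^2\ge2R^2$. Otherwise, $\Phi_1(s_j)$ and $\psi(s_j)$ vanish near $x$ for $j>k$. If $|s_k|\le\frac34$, the terms of $P$ after the $k$-th vanish with their derivatives. If the last inequality of (7) fails, then $q\ge2$, so $G$ vanishes with its derivatives. Both statements hold before and after the replacement.

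(d) The only term of $\partial F/\partial s_k$ not already bounded is $\chi\,\phi'(2-q)\,\psi'(s_k)P$, and $|\psi'(s)|\le C|s|$. ∎

### C.3 Two Hard Oracles

Put $N=\lfloor L\Delta/(36C_1^2\varepsilon^2)\rfloor$, which we may assume is at least $32$. The rescaled function

$$x\mapsto\frac{36C_1\varepsilon^2}L\,f\Big(\frac{Lx}{6C_1\varepsilon}\Big)$$

is $L$-smooth, has gap at most $\Delta$, and has its gradients multiplied by $6\varepsilon$. We may therefore work with $f$, noise $\sigma'=\sigma/(6\varepsilon)$ and heterogeneity $\zeta'=\zeta/(6\varepsilon)$. It suffices to force $\|\nabla f(x_{T+1})\|\ge\frac15$.

Draw the $u_k$ independently from $N(0,I/d)$. From now on, $o(1)$ refers to $d\to\infty$ with the other parameters fixed, uniformly over algorithms. With probability $1-o(1)$ we have $\|U^\top U-I\|\le d^{-1/4}$, in which case we call the vectors *nearly orthonormal*.

**Noise oracle.** Let $f_i=f$ and $p=\min\{1,C_1^2/\sigma'^2\}$. Each worker receives $\nabla f(x)-(\xi/p-1)\nabla G(x)$, with an independent $\xi\sim\text{Bernoulli}(p)$. This is unbiased and has variance at most $\sigma'^2$. For this oracle, set $\ell=\max\{1,\lfloor1/(4np)\rfloor\}$.

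**Mask oracle.** By Theorem 3, there is an absolute constant $c_2\in(0,1)$ such that accuracy $\alpha^2=0.93$ requires at least $c_2\log_2(2\kappa)$ bits per coordinate and worker. Set

$$\ell=\Big\lfloor\frac{c_2\Lambda}{8b}\Big\rfloor,\qquad\kappa=\min\{n,H^{1/4}\},\qquad A=C_1^2\ell,\qquad w=\sqrt{An\kappa}.$$

We use this oracle only if $\ell\ge1$ and $H$ exceeds a large absolute constant. In the other cases $\Lambda/b=O(1)$, because $b\ge(1+H)^{-1/2}$. When the oracle is used, $\Lambda\le4\log_2(2\kappa)$ and $\ell\le\sqrt{1+H}\log_2(2+H)$. Hence

$$\ell b\le\tfrac12c_2\log_2(2\kappa),\qquad6w\le\zeta'.\tag{8}$$

Let $f_i=f+\rho_i-\bar\rho$, with the $\rho_i$ given by the next lemma. Worker $i$ receives $\nabla f_i(x)$ plus fresh noise $N(0,\sigma'^2I/d)$.

**Lemma 3.** *For every $(T,b)$-algorithm, there are independent random smooth functions $\rho_1,\dots,\rho_n$, independent of the seed and of $U$, with $\|\nabla\rho_i\|\le3w$ everywhere and the following property. Up to total variation $o(1)$, the run has the law it would have if the $\nabla\rho_i(x)$ were independent $N(0,w^2I/d)$ vectors for distinct pairs $(i,x)$.*

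*Proof.* For each seed, the algorithm can query at most $Q=(T+1)2^{nbdT+1}$ points. Partition $\mathbb R^d$ into equal cubes, with a uniformly random shift. Take the cubes so small that, with probability $1-o(1)$ over the seed, these points lie in different cubes.

Let $\eta=1/(dnQ)$. For each cube $J$, let $h_J$ be a translate of one smooth function with values in $[0,1]$. It is supported inside $J$ and equals one on all but an $\eta$ fraction of $J$. Let $S$ be smooth and periodic, with $|S'|\le1$ everywhere and $|S'|=1$ on all but an $\eta$ fraction of a period.

Independently for each cube, draw a uniform phase $\varphi_J$ and a vector $w_J\sim N(0,w^2I/d)$. Replace $w_J$ by zero if its norm exceeds $2w$. Define

$$\rho(x)=\gamma\sum_Jh_J(x)\,S\big(\langle w_J,x\rangle/\gamma+\varphi_J\big).$$

For small enough $\gamma>0$, we have $\|\nabla\rho\|\le3w$. At a fixed point, with probability at least $1-2\eta$, the gradient is $\pm w_J$ with a sign independent of $w_J$. Take $n$ independent copies of $\rho$, and apply a union bound over the $nQ$ possible pairs. A run sees at most $nT$ of the vectors $w_J$, so truncation affects it with probability $o(1)$. ∎

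We analyze the mask oracle with these independent Gaussian masks. Of the two oracles, we choose the one with the larger $\ell$. Then

$$\ell\ge c\Big(1+\frac{\sigma^2}{n\varepsilon^2}+\frac\Lambda b\Big).\tag{9}$$

### C.4 Each Direction Is Expensive

Define a *staged run* with a counter $k$ that starts at $1$. If a query $x_t$ with $t\ge2$ is $k$-good and $k<N$, increase $k$ by one. Then answer the query with $u_{k+1},\dots,u_N$ replaced by zero. Under the mask oracle, a repeated point keeps its earlier noiseless answer. Treat the output $x_{T+1}$ as a final query.

Each query is independent of the directions beyond the counter's value before that query. So with probability $1-o(1)$, every query with $\|x\|^2<2R^2$ has $|s_j|<\theta$ for those directions. The same holds for $x_1$ and all directions. In particular, the query that enters stage $k$ is not $k$-good.

On this event, Lemma 2(c) shows that the staged run equals the real run. By Lemma 2(b), the output then has gradient norm at least $\frac15$ unless the counter reaches $N$.

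Call a stage *cheap* if it is left after fewer than $\ell$ rounds and fewer than $\ell nbd$ bits.

**Lemma 4.** *Let $d$ be large. Condition on any history up to the entry into stage $k$ in which $u_1,\dots,u_{k-1}$ are nearly orthonormal. Then stage $k$ is cheap with probability at most $\frac12$.*

*Proof.* Given the history, $u=u_k$ is a fresh $N(0,I/d)$ vector.

Consider the noise oracle first. With probability at least $\frac34$, all Bernoulli variables in the first $\ell-1$ rounds of the stage are zero. The answers are then gradients of $f+G$, which involve $u$ only when $s_k>\frac12$ and $\|x\|^2<2R^2$. Comparing with the run in which $u$ is replaced by zero shows that such a query has probability $o(1)$. Every $k$-good query has $|s_k|>\frac34$ and bounded norm, so it too has probability $o(1)$. The stage is therefore cheap with probability at most $\frac14+o(1)$.

Now consider the mask oracle, and suppose that the stage is cheap with probability above $\frac12$. We build a protocol that contradicts Theorem 3, rescaled by $d^{-1/2}$. Make the history and $u_1,\dots,u_{k-1}$ public. Give worker $i$ the input

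$$X_i=u+\sqrt{n\kappa}\,(V_i-\bar V),\qquad V_i\sim N(0,I/d).$$

The workers simulate the stage as follows.

*Finding $s_k$.* For a query with $\|x\|^2<2R^2$, each worker writes $\langle X_i,x\rangle$, clipped to $[-d,d]$, with precision $d^{-2}$. This costs $O(\log d)$ bits. The workers round the average up to a freshly shifted public grid of width $1/d$, and call the result $\hat s$. With probability $1-o(1)$, this equals the rounding of the exact value $s_k=\langle u,x\rangle$. We may therefore analyze the simulation as if the exact value were rounded. Queries with $\|x\|^2\ge2R^2$ do not need $s_k$.

*Stopping.* The simulation stops with *success* if

$$\|x\|^2<2R^2,\qquad|\hat s|>0.7,\qquad\|x\|^2-\sum_{j<k}s_j^2-\hat s^2<2.1.\tag{10}$$

For large $d$, every $k$-good query satisfies (10). The simulation stops with *failure* once the stage can no longer be cheap.

*Answering.* At any other new query, evaluate the partial derivatives of $F$ at $(\|x\|^2,s_1,\dots,s_{k-1},\hat s,0,\dots,0)$. The resulting gradient is $y_0+au$, where the vector $y_0$ and the scalar $a$ are public. By Lemma 2(d), $|a|\le C_1$. Each worker must produce $au$ plus its mask without knowing $u$.

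For this, let $W_i$ be independent Brownian motions on $[0,A]$, with covariance $\tau I/d$ at time $\tau$ and with $W_i(A)=\sqrt A\,V_i$. Their bridges $W_i^\circ(\tau)=W_i(\tau)-\frac\tau AW_i(A)$ are independent of all inputs, so they can be drawn from the seed. Worker $i$ therefore knows the path

$$Y_i(\tau)=\tau X_i+w\big(W_i^\circ(\tau)-\bar W^\circ(\tau)\big)=\tau u+w\big(W_i(\tau)-\bar W(\tau)\big).$$

Keep a clock $\tau$ that starts at zero. If $a\ne0$, worker $i$ uses the noiseless answer

$$y_0+\frac{Y_i(\tau+a^2)-Y_i(\tau)}a,$$

and the clock advances by $a^2$. If $a=0$, the masks are drawn from the seed. The clock never exceeds $C_1^2\ell=A$. The coefficient $a$ depends only on $u$, earlier increments and independent randomness. So the Brownian increments supply fresh masks with exactly the required law. Each worker then adds the sampling noise and follows the algorithm.

Replacing $s_k$ by $\hat s$ changes a gradient by $O(1/d)$ in norm. The sampling noise has standard deviation $\sigma'/\sqrt d$ in each direction. So the simulated and staged runs, taken jointly with $u$, are within total variation $o(1)$ until the simulation stops. Success thus has probability at least $\frac12-o(1)$.

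*Estimating $u$.* On success, put $y=x-\sum_{j<k}s_ju_j$. With probability $1-o(1)$, near orthonormality and (10) give

$$\langle y,u\rangle=\hat s+o(1),\qquad\|y\|^2\le2.1+\hat s^2+o(1).$$

Since $0.7/\sqrt{2.59}>0.4$, the vector $\hat u=0.4\operatorname{sign}(\hat s)\,y/\|y\|$ then satisfies $\|\hat u-u\|^2\le\|u\|^2-0.16$. On failure, output $\hat u=0$. It follows that

$$\mathbb E\|\hat u-u\|^2\le0.92+o(1)\le0.93.$$

The protocol uses at most $\ell b+o(1)$ bits per coordinate and worker. By (8), this contradicts the choice of $c_2$. ∎

**Proof to Theorem 1(ii).** At most $T/\ell$ stages use $\ell$ or more rounds. At most $T/\ell$ stages use $\ell nbd$ or more bits. One stage is never left. So at most $2T/\ell+1$ of the stages entered are not cheap. By Lemma 4, the expected number of stages entered is at most $4T/\ell+2+o(1)$.

If $T\le N\ell/32$, Markov's inequality shows that the counter reaches $N$ with probability at most $\frac18+\frac1{16}+o(1)$. Hence, with probability at least $\frac34$ for large $d$, the random instance satisfies Assumption 1 and the output is not $\varepsilon$-stationary. Some fixed admissible instance therefore defeats the algorithm. By (9), $N\ell/32\ge cT^*$. ∎
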